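\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{prop}{\sc Proposition}[section]
\newtheorem{lem}{\sc Lemma}[section]
\newtheorem{rem}{\sc Remark}[section]
\newcommand{\proof}{\noindent{\sc Proof. }}
\newcommand{\cqfd}{\hfill$\blacksquare$\medskip}
\newcommand{\w}{\widehat}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\CC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\sg}{\varsigma}

\begin{document}

\title{{\itshape Estimating and comparing piecewise monotone transformations of random variables from unpaired samples}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two systems distort their inputs by unknown transformations, and inputs and outputs cannot be paired. We estimate the transformations and test their equality when they are not monotone. They are defined on $[0,1]$, lie in a H\"older ball of order $s$, and have at most $k$ monotone pieces, the last one nondecreasing. Such a map is identified by $k$ suitable input distributions, or by $2k+1$ generic smooth ones, whereas $k-1$ inputs with continuous densities never identify the whole class. For the identifying families above, with smooth positive densities which are either known or sampled, we find the minimax rate of estimation and of testing in the uniform norm. It is $n^{-\min(1/2,\,s/(2k))}$ for odd $k$ and $n^{-\min(1/2,\,s/(2k-1))}$ for even $k$. The bounds match up to constants, except for a factor $\sqrt{\log\log n}$ when $k$ is even and $s=k-1/2$. In particular the parametric rate holds for $s\ge k$, with no condition on the critical points.
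\end{abstract}

\section{Introduction}

A large literature deals with a signal $Y$ which goes through a system and comes out as
\begin{equation}\label{one}
X=g(Y),
\end{equation}
when inputs and outputs can be sampled but not matched. If $g$ is increasing, then $g=F_X^{-1}\circ F_Y$. This formula underlies the confidence bands of Doksum and Sievers \cite{ds} and the changes-in-changes method of Athey and Imbens \cite{ai}. Boutahar and Pommeret \cite{bp} used it to test, at a given point, whether two systems fed with different inputs apply the same transformation. Multivariate versions take $g$ to be the gradient of a convex function (H\"utter and Rigollet \cite{hr}, Manole \emph{et al.} \cite{man}), and noisy outputs are treated by Rigollet and Weed \cite{rw} and Slawski and Sen \cite{ss}. In all these works it is monotonicity that identifies $g$.

Many responses are not monotone: they rise and then fall, or they fold several times. One input distribution is then not enough, and it is natural to use several. Shrestha and Fu \cite{sf} and Botvinick-Greenhouse and Yang \cite{by} show that finitely many inputs can identify an \emph{injective} map. For a map which folds, each output value mixes several input values, and we are not aware of any minimax result in this situation.

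We therefore study the model
\begin{equation}\label{model}
X_j=g(Y_j),\qquad \tilde X_j=\tilde g(\tilde Y_j),\qquad j=1,\dots,K,
\end{equation}
where the inputs take values in $[0,1]$ and may differ from one system to the other. The maps $g$ and $\tilde g$ are continuous and have at most $k$ monotone pieces, whose locations are unknown. The last piece is nondecreasing, so that $k=K=1$ is the setting of \cite{bp}; Remark \ref{direction} removes this convention. We wish to estimate $g$ and to test
\begin{equation}\label{hyp}
H_0: g=\tilde g\qquad\text{against}\qquad H_1: g\ne\tilde g .
\end{equation}
We keep the two sampling schemes of \cite{bp}, all samples being independent.
\begin{itemize}
\item[\emph{Case 1}] The input distributions are known, and $n$ copies of each output are observed.
\item[\emph{Case 2}] The input distributions are unknown, and $n$ copies of each input are observed as well.
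\end{itemize}

The main tool is a stability inequality. Suppose that the inputs satisfy Assumption $(A_1)$ below. This is so for $k$ normal laws with distinct means and a common variance, truncated to $[0,1]$, and for $2k+1$ generic smooth densities. If two maps of our class lie in a H\"older ball of order $s$ and, under the same inputs, their output distributions are within $\epsilon$ in Kolmogorov distance, then
\begin{equation}\label{intro}
\sup_y|g(y)-\tilde g(y)|\le C\,\epsilon^{\min(1,\,s/k)} .
\end{equation}
Turning points may be degenerate and arbitrarily close to one another. When the input densities are also positive and of class $C^k$, we prove that in both cases the minimax rate in the uniform norm, for estimation and for testing, is
\[
n^{-\min(\frac12,\frac{s}{2k})}\ \text{ if $k$ is odd},\qquad
n^{-\min(\frac12,\frac{s}{2k-1})}\ \text{ if $k$ is even}.
\]
For even $k$ and $s=k-1/2$ our upper bound has an extra factor $\sqrt{\log\log n}$. No fixed number of additional smooth positive inputs improves these rates. We also find the rate when only $r<k$ pieces can be close together.

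The starting point is classical. The output distribution functions at $t$ are generalized moments of the set $\{g\le t\}$, and recovering a union of intervals from its moments is Markov's problem (Karlin and Studden \cite{ks}, Krein and Nudelman \cite{kn}). Brenier and Corrias \cite{bc} and Gosse and Runborg \cite{gr} use it to represent multivalued solutions of conservation laws, and Lewis \cite{lew} studies its stability. Identification by a Chebyshev system and Lemma \ref{sets} belong to this circle of ideas. At a single level, however, the problem is only H\"older stable with exponent $1/k$, because endpoints can collide, much as atoms do in finite mixtures (Heinrich and Kahn \cite{hk}). What is new in (\ref{intro}) is that smoothness repairs this loss, and repairs it completely when $s\ge k$: where the endpoints are hard to locate, the map is flat to a matching degree.

Section 2 proves the stability inequality, builds the estimators and the test in the two cases, and establishes their optimality. Section 3 describes input distributions which can be used.

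\section{The test statistic}

\subsection{Assumptions and a stability inequality}

We write $\|\cdot\|$ for the uniform norm on $[0,1]$ and $f[x_1,\dots,x_m]$ for divided differences. The letters $c,C$ denote positive constants which may change from line to line and never depend on $n$, $g$ or $\tilde g$. The law, distribution function and density of $Y_j$ are $P_j$, $F_j$ and $p_j$, and $H_j(t)=P_j(g\le t)$ is the distribution function of $X_j$.

Put $\sg_i=(-1)^{k-i}$. Let $\M_k$ be the set of continuous $g:[0,1]\to\mathbb R$ for which there are knots $0=\tau_0\le\tau_1\le\dots\le\tau_k=1$ such that $\sg_i g$ is nondecreasing on $[\tau_{i-1},\tau_i]$. Flat parts are allowed. Fix $0<\eta\le1/4$ and $1\le r\le k$. Let $\M_{k,r}$ be the set of $g\in\M_k$ having at most $r$ monotone pieces on every interval of length at most $\eta$. The main case is $r=k$, for which $\M_{k,k}=\M_k$.

For $0\le a_1\le\dots\le a_k\le 1$, with $a_0=0$, let
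\[
A(a)=\bigcup_{i:\,\sg_i=1}[a_{i-1},a_i],\qquad\text{so that}\qquad P_j(A(a))=\sum_{i=1}^k\sg_iF_j(a_i).
\]
If $g\in\M_k$, then $\{g\le t\}$ is a set $A(a)$ with $a_i\in[\tau_{i-1},\tau_i]$, from which some intervals reduced to a point may have been removed. Two sublevel sets are thus compared through a function which is almost everywhere equal to
\begin{equation}\label{chi}
\chi=\one_{A(a)}-\one_{A(\tilde a)}=\sum_{i=1}^k\sg_i\big(\one_{[0,a_i]}-\one_{[0,\tilde a_i]}\big).
\end{equation}
We set
\[
\delta(\chi)=\max_{0\le l<k}\Big|\int_0^1y^l\chi(y)\,dy\Big|,\qquad \lambda(\chi)=\int_0^1|\chi(y)|\,dy .
\]

For $s>0$ and $m=\lceil s\rceil-1$, smoothness is measured by
\[
|f|_s=\sum_{j=1}^{m}\|f^{(j)}\|+\sup_{x\ne y}\frac{|f^{(m)}(x)-f^{(m)}(y)|}{|x-y|^{s-m}} .
\]
We use the following assumptions.
\begin{itemize}
\item $(A_1)$ There is $B\ge1$ such that $p_j\le B$ for all $j$, and $\delta(\chi)\le B\max_j|\int p_j\chi|$ for every $\chi$ of the form (\ref{chi}).
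\item $(A_2)$ The transformation belongs to $\G=\{f\in\M_{k,r}:\|f\|+|f|_s\le M\}$.
\item $(A_3)$ The densities $p_j$ are positive and of class $C^k$ on $[0,1]$.
\end{itemize}
Assumption $(A_1)$ is verified in Section 3. Assumption $(A_3)$ is needed only for the lower bounds.

For any continuous $f$, any $\sigma\ge1$ and $0<h\le 1$, we also use the $K$-functional
\[
\Omega_\sigma(f,h)=\inf_G\big\{\|f-G\|+h^\sigma|G|_\sigma\big\}.
\]
Clearly $\Omega_\sigma(f,bh)\le b^\sigma\Omega_\sigma(f,h)$ for $b\ge1$. We have the standard bound
\begin{equation}\label{jackson}
\Omega_\sigma(f,h)\le CMh^{\min(s,\sigma)},\qquad f\in\G .
\end{equation}
It follows by taking $G=f$ if $s\ge\sigma$, and otherwise by extending $f$ and smoothing it with a kernel of high order and bandwidth $h$.

\begin{lem}\label{sets}
Let $\chi$ be as in (\ref{chi}), finite sets being disregarded.

a. There are at most $k$ maximal intervals on which $\chi$ is constant and nonzero. If there are exactly $k$, every $a_i$ and every $\tilde a_i$ is an endpoint of one of them.

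b. If $\Pi$ is a monic polynomial of degree less than $k$ with all its roots in $[0,1]$, and $\chi\Pi$ has constant sign, then $\int|\chi\Pi|\le2^k\delta(\chi)$.

c. We have $\lambda(\chi)^k\le C\delta(\chi)$.
\end{lem}

\proof Extend $\chi$ by zero to $\mathbb R$. Its derivative is a sum of $2k$ signed unit masses placed at the $a_i$ and $\tilde a_i$. Since $\chi$ takes values in $\{-1,0,1\}$, its total variation is twice the number of intervals in a. This number is therefore at most $k$, and equality means that no masses cancel. Part b follows by expanding $\Pi$.

By a, a polynomial as in b exists: put one root at each change of sign. Write $\lambda=\lambda(\chi)$ and remove from $\{\chi\ne0\}$ the points within $\lambda/(4k)$ of a root. What remains has measure at least $\lambda/2$, and there $|\Pi|\ge(\lambda/(4k))^{k-1}$. This proves c. \cqfd

For $g,\tilde g\in\M_k$, let $y_g$ be a point where $g$ is minimal, and put
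\[
\chi_t=\one_{\{g\le t\}}-\one_{\{\tilde g\le t\}},\qquad
R(t)=\sup\big\{|y-y_g|:\min(g(y),\tilde g(y))\le t\big\},
\]
with $\sup\emptyset=0$. All our upper bounds rest on the next result.

\begin{prop}\label{stab}
There are $h_0>0$ and $C$, depending only on $k,\eta,\sigma$, with the following property. Let $g,\tilde g\in\M_{k,r}$ and $0<h\le h_0$. Suppose that either

i. $\sigma=r$ and $\delta(\chi_t)\le h^r$ for all $t$, or

ii. $r=k$ is even, $k-1<\sigma<k$, and $\delta(\chi_t)\le h^\sigma(h+R(t))^{k-\sigma}$ for all $t$.

\noindent Then
\[
\|g-\tilde g\|\le C\big(\Omega_\sigma(g,h)+\Omega_\sigma(\tilde g,h)\big).
\]
\end{prop}

Together with $(A_1)$ and (\ref{jackson}), part i gives (\ref{intro}).

\medskip
\proof Put $\Delta=\|g-\tilde g\|$. Suppose that $\Omega_\sigma(g,h)+\Omega_\sigma(\tilde g,h)<\kappa\Delta$, where $0<\kappa<1/(8k)$. We shall reach a contradiction when $\kappa$ is small; the constants $C$ below do not depend on $\kappa$. With $\omega=\kappa\Delta$, there are $G,\tilde G$ such that
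\begin{equation}\label{approx}
\|g-G\|+\|\tilde g-\tilde G\|\le\omega,\qquad |G|_\sigma+|\tilde G|_\sigma\le\omega h^{-\sigma}.
\end{equation}

\emph{Step 1: choice of a level.} Let $|g(y_0)-\tilde g(y_0)|=\Delta$. The values $g(\tau_i)$ and $\tilde g(\tilde\tau_i)$ at the knots, $1\le i<k$, cut the interval between $g(y_0)$ and $\tilde g(y_0)$ into at most $2k-1$ parts. Let $t$ be the midpoint of the longest part. Then
\begin{equation}\label{level}
\text{$t$ is at distance at least $\Delta/(4k)$ from $g(y_0)$, $\tilde g(y_0)$ and all these values.}
\end{equation}
Write $\chi=\chi_t$, $\delta=\delta(\chi)$ and $\lambda=\lambda(\chi)$. By Lemma \ref{sets}c we have $\lambda<\eta/4$ if $h_0$ is small. In particular $g$ or $\tilde g$ takes the value $t$. Let $y_*$ be a point nearest to $y_0$ where this happens, and let $d_0=|y_*-y_0|>0$. Strictly between $y_0$ and $y_*$ the function $\chi$ is constant and nonzero.

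Gather the intervals of Lemma \ref{sets}a into groups, a group being a maximal run of successive intervals of the same sign. Group $0$ is the one containing $y_0$. Number the others $1,\dots,m$, where $m\le k-1$, in the order of their distances $d_1\le\dots\le d_m$ from $y_0$. For each $j$, the groups $0,\dots,j$ occupy consecutive positions on the line, so their signs alternate from left to right. Set $d_j=1$ for $j>m$. Then $d_0\le d_1\le d_2\le\cdots$.

Let $y_j$ be the point of the closure of group $j$ nearest to $y_0$. Lemma \ref{sets}b applies to $\Pi(y)=\prod_{j=1}^m(y-y_j)$. Integrating $|\chi\Pi|$ only between $y_0$ and $(y_0+y_*)/2$, we obtain
\begin{equation}\label{prod}
d_0d_1\cdots d_{k-1}\le C\delta .
\end{equation}

\emph{Step 2: the distances are small.} We claim that
\begin{equation}\label{star}
d_0\cdots d_{r-2}\,d_{r-1}^{\,\sigma-r+1}\le Ch^\sigma .
\end{equation}
Under i with $r=k$, this is (\ref{prod}). Under i with $r<k$, it suffices to show that $d_r\ge\eta/8$. If not, $\chi$ takes the values $\pm1$ alternately at $r+1$ points within $\eta/4$ of $y_0$. Each of the two indicators in $\chi$ then switches $r$ times between these points. Neither can switch more than $r$ times on $J=[y_0-\eta/2,y_0+\eta/2]\cap[0,1]$. Hence $\chi\neq0$ at every point of $J$ farther than $\eta/4$ from $y_0$. This contradicts $\lambda<\eta/4$.

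Under ii, we first show that $R(t)\le C(h+d_{k-1})$. This is clear if $m<k-1$. If $m=k-1$, Lemma \ref{sets}a shows that each group is a single interval and that all $a_i,\tilde a_i$ lie within $d_{k-1}+\lambda$ of $y_0$. Since $k$ is even,
\[
\{g\le t\}\subset[a_1,a_k],\qquad\{\tilde g\le t\}\subset[\tilde a_1,\tilde a_k].
\]
Some group is positive, so $\{g\le t\}$ is not empty and contains $y_g$. Thus $R(t)\le2(d_{k-1}+\lambda)$. Lemma \ref{sets}c now gives $\lambda^k\le Ch^\sigma(h+d_{k-1}+\lambda)^{k-\sigma}$, which forces $\lambda\le C(h+d_{k-1})$. The bound on $R(t)$ follows. If $d_{k-1}\ge h$, we get (\ref{star}) by dividing (\ref{prod}) by $d_{k-1}^{k-\sigma}$. If $d_{k-1}<h$, (\ref{star}) is obvious.

The exponents in (\ref{star}) add up to $\sigma$ and the $d_j$ are nondecreasing. Comparing geometric means, we deduce that
\begin{equation}\label{partial}
d_0\cdots d_{j-1}\le Ch^j,\qquad1\le j\le r-1 .
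\end{equation}

\emph{Step 3: the derivatives are small.} Let $E=G-\tilde G$ and $\rho=h\kappa^{-1/\sigma}$. We take $h_0\le\kappa^{1/\sigma}$, so that $\rho\le1$. By (\ref{approx}), $\|E\|\le2\Delta$ and $|E|_\sigma\le\Delta\rho^{-\sigma}$. The usual interpolation inequality, on intervals of length $\rho$, gives
\[
\|E^{(j)}\|\le C\Delta\rho^{-j},\qquad 1\le j\le r-1 .
\]
We claim that for $1\le j\le r-1$ there is a point within $2d_j$ of $y_0$ at which $|G^{(j)}|\le b_j$, where
\[
b_j=\begin{cases}
\omega h^{-\sigma}&\text{if } j>m,\\
\|E'\|+4\omega/d_1&\text{if } j=1\le m,\\
\|E^{(j)}\|&\text{if } 2\le j\le m .
\end{cases}
\]
The first line follows from (\ref{approx}). For the second, the increments of $g$ and $\tilde g$ from $y_0$ to $y_1$ have opposite signs. The increment of $g$ is therefore no larger in absolute value than that of $g-\tilde g$. Hence $|G(y_1)-G(y_0)|\le d_1\|E'\|+4\omega$, and the mean value theorem applies.

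For the third line, choose $x_0<\dots<x_j$ within $2d_j$ of $y_0$, one in each of the groups $0,\dots,j$, at which $\chi$ equals $\pm1$ alternately. These points belong alternately to $\{g\le t\}$ and $\{g>t\}$. For $0<i<j$, consider the connected component of $x_i$ in the set to which it belongs. It lies strictly between $x_{i-1}$ and $x_{i+1}$. It contains a knot of $g$, because $\one_{\{g\le t\}}$ is monotone between two knots. Replace $x_i$ by this knot. The order of the points is unchanged, and by (\ref{level}) we now have $|g(x_i)-t|>2\omega$ for $0<i<j$.

Let $\ell$ be the affine function equal to $g-G$ at $x_0$ and $x_j$. Then $G+\ell$ agrees with $g$ at $x_0$ and $x_j$, and differs from it by at most $2\omega$ in between. So $G+\ell-t$ alternates weakly in sign at $x_0,\dots,x_j$, and its divided difference at these points is zero or has the sign of $-\chi(x_j)$. As $j\ge2$, the affine part does not contribute to it. Thus
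\[
\chi(x_j)\,G^{(j)}(\xi)\le0\quad\text{for some }\xi\in[x_0,x_j].
\]
The same argument for $\tilde g$ gives $\chi(x_j)\tilde G^{(j)}(\tilde\xi)\ge0$ for some $\tilde\xi\in[x_0,x_j]$. Either $G^{(j)}$ vanishes between $\xi$ and $\tilde\xi$, or $G^{(j)}(\tilde\xi)\tilde G^{(j)}(\tilde\xi)\le0$, in which case $|G^{(j)}(\tilde\xi)|\le\|E^{(j)}\|$. The claim is proved.

\emph{Step 4: conclusion.} Suppose $r\ge2$, and let $S_j$ be the supremum of $|G^{(j)}|$ within $2d_j$ of $y_0$. Step 3 and (\ref{approx}) give
\[
S_j\le b_j+4d_jS_{j+1}\quad(1\le j\le r-2),\qquad
S_{r-1}\le b_{r-1}+\omega h^{-\sigma}(4d_{r-1})^{\sigma-r+1}.
\]
Iterating and using (\ref{star}), we get
\[
|G(y_*)-G(y_0)|\le d_0S_1\le C\sum_{j=1}^{r-1}d_0\cdots d_{j-1}\,b_j+C\omega .
\]
For $j\le m$, the $j$th term is at most $C\Delta(h/\rho)^j+4\omega$, by (\ref{partial}) and $d_0\le d_1$. For $j>m$, the product $d_0\cdots d_{j-1}$ equals the left side of (\ref{star}), so the term is at most $C\omega$. Consequently
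\[
|g(y_*)-g(y_0)|\le C(\kappa^{1/\sigma}+\kappa)\Delta .
\]
When $r=1$ this follows directly from (\ref{approx}) and $d_0\le Ch$. Steps 3 and 4 are symmetric in $g$ and $\tilde g$, so the same bound holds for $\tilde g$. But one of the two maps equals $t$ at $y_*$, and by (\ref{level}) its increment is at least $\Delta/(4k)$. This is impossible for small $\kappa$. \cqfd

\subsection{Case 1: known input distributions}

Let $\w H_j$ be the empirical distribution function of the $j$th output sample. Fix $\alpha\in(0,1)$ and put $\epsilon_n=\sqrt{\log(4K/\alpha)/(2n)}$. We measure the fit of a candidate $f$ by
\begin{equation}\label{stat}
T(f)=\max_{j\le K}\sup_t|P_j(f\le t)-\w H_j(t)|,\qquad\text{and set}\qquad
\mathcal S=\{f\in\M_{k,r}:T(f)\le\epsilon_n\}.
\end{equation}
Let $\w g$ minimize $\Omega_r(\cdot,\epsilon_n^{1/r})$ over $\mathcal S$ to within $1/n$, with $\w g=0$ if $\mathcal S$ is empty. Choosing the simplest model in a Kolmogorov neighbourhood is a known device; see Donoho \cite{don}. All the sets involved are Borel in the data and $f\in C[0,1]$, so this and later selections can be taken universally measurable. The estimator $\w g$ uses neither $s$ nor $M$.

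\begin{prop}\label{oracle}
Let $(A_1)$ hold and let $g\in\M_{k,r}$. There are $c,C$, depending only on $k,\eta,B$, such that if $\epsilon_n\le c$ then, with probability at least $1-\alpha$,
\[
g\in\mathcal S\qquad\text{and}\qquad\|\w g-g\|\le C\big(\Omega_r(g,\epsilon_n^{1/r})+1/n\big).
\]
\end{prop}

\proof By the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant \cite{mas}, an empirical distribution function deviates by more than $\epsilon_n$ with probability at most $2e^{-2n\epsilon_n^2}=\alpha/(2K)$. Suppose that no $\w H_j$ does so. Then $g\in\mathcal S$, and every $f\in\mathcal S$ satisfies $|P_j(f\le t)-H_j(t)|\le2\epsilon_n$ for all $j,t$. By $(A_1)$, Proposition \ref{stab}i applies with $h^r=2B\epsilon_n$. It gives
\begin{equation}\label{all}
\|f-g\|\le C\big(\Omega_r(f,\epsilon_n^{1/r})+\Omega_r(g,\epsilon_n^{1/r})\big),\qquad f\in\mathcal S .
\end{equation}
It remains to take $f=\w g$. \cqfd

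Under $(A_2)$ the error of $\w g$ is thus of order $n^{-\min(1/2,\,s/(2r))}$. We shall see that this is optimal, except when $r=k$ is even and $s<k$. We call this the \emph{even case}. Define
\begin{equation}\label{rate}
\nu=\begin{cases}2k-1&\text{if $r=k$ is even},\\2r&\text{otherwise},\end{cases}
\qquad\qquad \rho_n=n^{-\min(1/2,\,s/\nu)} .
\end{equation}
Let $\bar\rho_n=\rho_n\sqrt{\log\log n}$ if $r=k$ is even and $s=k-1/2$, and let $\bar\rho_n=\rho_n$ otherwise.

In the even case, all $k$ endpoints can collide only at a level where $H_j$ is small, and there $\w H_j$ is more accurate. To use this, put $\sigma=\max(s,k-3/4)$ and $\beta=k-\sigma$, and define
\[
h_n=\begin{cases}
n^{-1/(2k-1)}&\text{if }\beta>1/2,\\
(n^{-1}\log\log n)^{1/(2k-1)}&\text{if }\beta=1/2,\\
n^{-1/(2\sigma)}&\text{if }\beta<1/2,
\end{cases}
\qquad\qquad W(u)=h_n^\sigma(h_n+u)^\beta .
\]
In each line $h_n^s=\bar\rho_n$. Let $U_n$ be the empirical distribution function of $n$ uniform variables.

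\begin{lem}\label{weighted}
There is a constant $\Lambda\ge1$ such that, for large $n$, with probability at least $1-\alpha/(4K)$ we have $|U_n(u)-u|\le\Lambda W(u)$ for all $u\in[0,1]$.
\end{lem}

\proof We use the maximal form of Bernstein's inequality (Shorack and Wellner \cite[Chapter 11]{sw}):
\[
\mathbb P\Big(\sup_{u\le v}|U_n(u)-u|>x\Big)\le Ce^{-cnx^2/v},\qquad 0<x\le v\le1 .
\]
Take $v_i=\min(2^ih_n,1)$ for $0\le i\le\lceil\log_2(1/h_n)\rceil$, and $v_{-1}=0$. On $[v_{i-1},v_i]$ we have $\Lambda W\ge\Lambda h_n^\sigma v_i^\beta/2$, and this last quantity is at most $v_i$ once $\Lambda h_n^{k-1}\le1$. The probability of failure is therefore at most
\[
C\sum_i\exp\big(-c\Lambda^2nh_n^{2\sigma}v_i^{2\beta-1}\big).
\]
In the three lines defining $h_n$, the factor $nh_n^{2\sigma}v_i^{2\beta-1}$ equals $(v_i/h_n)^{2\beta-1}$, $\log\log n$ and $v_i^{2\beta-1}$ respectively. There are $O(\log n)$ terms. In each case the sum is small for large $\Lambda$, uniformly in large $n$. \cqfd

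We now define the confidence set $\CC$. Outside the even case, $\CC=\mathcal S\cap\G$. In the even case,
\begin{equation}\label{conf}
\CC=\big\{f\in\G:\ |P_j(f\le t)-\w H_j(t)|\le4\Lambda W(\w H_j(t))\ \text{ for all } j,t\big\}.
\end{equation}

\begin{prop}\label{upper}
Let $(A_1)$ and $(A_2)$ hold. There are $n_0$ and $C$, depending only on $k,\eta,s,M,B,K,\alpha$, such that for $n\ge n_0$, with probability at least $1-\alpha$,
\[
g\in\CC\qquad\text{and}\qquad\sup_{f\in\CC}\|f-g\|\le C\bar\rho_n .
\]
\end{prop}

\proof Outside the even case, combine (\ref{all}) and (\ref{jackson}). In the even case, Lemma \ref{weighted} and the quantile transformation show that, with probability at least $1-\alpha/4$,
\begin{equation}\label{ev1}
|\w H_j(t)-H_j(t)|\le\Lambda W(H_j(t))\qquad\text{for all }j,t .
\end{equation}
Since $W(u)\le h_n^{k-1}(h_n+u)$ and $k\ge2$, the ratio $W(\w H_j(t))/W(H_j(t))$ then lies in $[1/2,2]$ for large $n$. Hence $g\in\CC$.

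Let $f\in\CC$, and define $\chi_t$ and $R(t)$ from the pair $(g,f)$. We have $H_j(t)\le2BR(t)$, so that
\begin{equation}\label{ev2}
|P_j(f\le t)-H_j(t)|\le CW(R(t))\qquad\text{for all }j,t .
\end{equation}
By $(A_1)$, Proposition \ref{stab}ii applies with $h=Ch_n$. With (\ref{jackson}) it gives $\|f-g\|\le Ch_n^s=C\bar\rho_n$. \cqfd

\subsection{Case 2: unknown input distributions}

Let $\w P_j$ be the empirical measure of the $j$th input sample. In (\ref{stat}) and (\ref{conf}) we replace $P_j$ by $\w P_j$, and in the definition of $\mathcal S$ we replace the threshold $\epsilon_n$ by $(k+1)\epsilon_n$. No density is estimated, and $B$ need not be known.

\begin{prop}\label{case2}
With these changes, Propositions \ref{oracle} and \ref{upper} hold in Case 2 under the same assumptions.
\end{prop}

\proof With probability at least $1-\alpha$, all $2K$ empirical distribution functions are within $\epsilon_n$ of the true ones. The form of the sublevel sets then gives $|(\w P_j-P_j)(f\le t)|\le k\epsilon_n$ for all $f\in\M_k$. So $g\in\mathcal S$, and $|P_j(f\le t)-H_j(t)|\le(2k+2)\epsilon_n$ for $f\in\mathcal S$. Inequality (\ref{all}) follows as before, and only the even case remains.

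There we apply Lemma \ref{weighted} four times for each $j$. We apply it to the output sample, to the input sample transformed by $g$, and to the two samples of uniform variables $\pm(F_j(Y_j)-F_j(y_g))$ modulo $1$. With probability at least $1-\alpha$ we obtain (\ref{ev1}) together with
\[
|\w P_j(g\le t)-H_j(t)|\le\Lambda W(H_j(t)),\qquad |(\w P_j-P_j)(I)|\le\Lambda W(P_j(I)),
\]
for all $j,t$ and every interval $I$ having $y_g$ as an endpoint. The first inequality and (\ref{ev1}) give $g\in\CC$. For $f\in\CC$, the set $\{f\le t\}$ is a union of at most $k/2$ intervals lying within $R(t)$ of $y_g$. The second inequality thus gives $|(\w P_j-P_j)(f\le t)|\le CW(R(t))$. Hence (\ref{ev2}) holds again, and we conclude as in Case 1. \cqfd

\subsection{Behaviour of the test under $H_0$ and $H_1$}

Build $\CC$ and $\tilde\CC$ from the two systems, each with $\alpha/2$ in place of $\alpha$. The test is:
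\begin{equation}\label{test}
\text{reject $H_0$ if and only if}\quad\CC\cap\tilde\CC=\emptyset .
\end{equation}
That is, we reject when no single map of $\G$ fits all the samples. Any element of $\CC$ serves as an estimator of $g$. Our main result states that these procedures are optimal.

\begin{prop}\label{main}
Consider Case 1 or Case 2. Let $0<\alpha<1/2$, and let $\rho_n$ be given by (\ref{rate}).

a. Upper bounds. Let both systems satisfy $(A_1)$ and $(A_2)$, and let $n\ge n_0$. The test (\ref{test}) has level at most $\alpha$. Its power is at least $1-\alpha$ whenever $\|g-\tilde g\|\ge C\bar\rho_n$. With probability at least $1-\alpha$, the set $\CC$ is not empty and all its elements are within $C\bar\rho_n$ of $g$.

b. Lower bounds. Let $K$ be any fixed integer and let $(A_3)$ hold. There is $c>0$ such that the following holds for all $n$. Every test of level $\alpha$ on $\{g=\tilde g\in\G\}$ has power at most $2\alpha$ against some $g,\tilde g\in\G$ with $\|g-\tilde g\|\ge2c\rho_n$. Every estimator $\check g$ satisfies
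\[
\sup_{g\in\G}\mathbb P\big(\|\check g-g\|\ge c\rho_n\big)\ge(1-\alpha)/2 .
\]
\end{prop}

\proof Part a follows from Propositions \ref{upper} and \ref{case2} and the triangle inequality.

For b, it is enough to find $g_+,g_-\in\G$ with $\|g_+-g_-\|\ge2c\rho_n$ for which the laws of the output samples of the first system are within $\alpha$ in total variation. Indeed, the input samples do not depend on $g$. The bound for tests then follows by comparing $(g,\tilde g)=(g_-,g_-)$ with $(g_+,g_-)$, and the bound for estimators is the usual two-point bound.

\emph{The two maps.} In this proof $\sg_i=(-1)^{r-i}$ for $1\le i\le r$. For $|u|\le1/4$, let
\[
Q_u(x)=\prod_{i=1}^r(x-i-\sg_iu).
\]
By the implicit function theorem there is $\mu_0>0$ such that, for $|z|\le\mu_0$, the equation $Q_u(x)=z$ has $r$ simple roots $x_i(u,z)$. They are smooth in $(u,z)$ and satisfy
\begin{equation}\label{roots}
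|x_i-i|\le\tfrac13,\qquad\tfrac12\le\sg_i\,\partial_ux_i\le2,\qquad
\partial_zx_i=\frac1{Q_u'(x_i)}=\frac1{\prod_{l\ne i}(x_i-x_l)} .
\end{equation}
Let $0<h\le h_1=1/(4r+4)$ and $0<\mu\le\mu_0$, and put
\[
a_i^\pm(u)=\tfrac12+h\,x_i(u,\pm\sg_i\mu).
\]
For each choice of sign, these $r$ functions are strictly monotone in alternating directions. Their ranges lie in $(1/2,3/4)$ and are at least $h/3$ apart. Let $V_\pm:[0,1]\to[-1/4,1/4]$ be the continuous function which satisfies $V_\pm(a_i^\pm(u))=u$ and is locally constant outside these ranges. Then $V_\pm\in\M_r\subset\M_{k,r}$.

If $r$ is even and $r<k$, we add one piece. We redefine $V_\pm$ to be $-1/4$ on $[0,1/8]$, and affine on $[1/8,1/4]$ with value $1/4$ at $y=1/4$. Since $\eta\le1/4$, we still have $V_\pm\in\M_{k,r}$.

Let $\gamma$ be a nondecreasing $C^\infty$ function, equal to the identity near $0$ and locally constant for $|u|\ge1/8$. Put
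\[
g_\pm=c_0h^s\,\gamma\circ V_\pm .
\]
These maps are $C^\infty$, with $\|g_\pm^{(l)}\|\le C_lc_0h^{s-l}$ for every $l$. So they belong to $\G$ when $c_0$ is a small constant. At the point $a_r^+(0)$ we have $V_+=0$ and, by (\ref{roots}), $V_-\ge c\mu$. Hence
\begin{equation}\label{sep}
\|g_+-g_-\|\ge c\mu h^s .
\end{equation}

\emph{The output laws.} Fix an input $Y$ with distribution function $F$ and density $p$. Let $H_\pm$ be the distribution function of $V_\pm(Y)$, and let $q(x)=hp(1/2+hx)$. For $-1/4\le u<1/4$, the last identity in (\ref{roots}) gives
\begin{align*}
H_+(u)-H_-(u)&=\sum_{i=1}^r\sg_i\big[F(a_i^+(u))-F(a_i^-(u))\big]\\
&=\sum_{i=1}^r\big[F(\tfrac12+hx_i(u,\mu))-F(\tfrac12+hx_i(u,-\mu))\big]\\
&=\int_{-\mu}^{\mu}q[x_1(u,z),\dots,x_r(u,z)]\,dz .
\end{align*}
The integrand is a divided difference of order $r-1$, and its derivative in $u$ involves divided differences of order $r$. Since $|q^{(l)}|\le Ch^{l+1}$ for $l\le r$,
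\[
|H_+-H_-|\le C\mu h^r,\qquad|H_+'-H_-'|\le C\mu h^{r+1}.
\]

The law of $V_-(Y)$ consists of a density, which is at least $ch$ on $(-1/4,1/4)$, and of two atoms. The atom at $1/4$ has mass at least $c$. The atom at $-1/4$ has mass at least $c$, unless $r=k$ is even, in which case its mass is at least $ch$. Passing from $V_-$ to $V_+$ changes the mass of each atom by at most $C\mu h^r$. So the chi-squared divergence between the two laws is at most $C\mu^2h^\nu$.

The outputs $g_\pm(Y)$ are one and the same function of $V_\pm(Y)$. The Kullback--Leibler divergence between the two laws of the full output sample is therefore at most $CKn\mu^2h^\nu$. If $s\le\nu/2$, take $h=h_1n^{-1/\nu}$ and $\mu=\mu_1$. If $s>\nu/2$, take $h=h_1$ and $\mu=\mu_1n^{-1/2}$. For a small constant $\mu_1$, Pinsker's inequality bounds the total variation by $\alpha$, while (\ref{sep}) is of order $\rho_n$. \cqfd

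\begin{rem}\rm
The two bounds differ only when $r=k$ is even and $s=k-1/2$. For $k=2$ and under $(A_3)$, the iterated logarithm is really needed for estimation. Take a nonzero $b\in C_c^\infty((1,2))$ and $\theta^2=c\log\log n$. For each integer $i$ with $n^{-1/4}\le2^{-i}\le1/8$, put $e_i(u)=\theta2^{i/2}n^{-1/2}b(2^iu)$. Let $V_i$ take the value $u\in[0,1/2]$ at the points $1/2\pm u+e_i(u)$.

Since $\theta2^{3i/2}n^{-1/2}\to0$ uniformly in $i$, the maps $c_0V_i^{3/2}$ belong to $\G$ for large $n$. They differ from $c_0|y-1/2|^{3/2}$ on disjoint sets, by amounts of order $\theta n^{-1/2}$. The density of $V_i(Y)$ differs from that of $|Y-1/2|$ by $O(|e_i|+u|e_i'|)$ on an interval of length $2^{-i}$, so the divergence of the full samples is $O(\theta^2)$. There are at least a constant times $\log n$ such maps, and Fano's lemma gives the lower bound $\sqrt{\log\log n/n}$. We do not settle whether this factor is needed for even $k\ge4$, or for testing.
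\end{rem}

\section{Choice of the input distributions and examples}

\subsection{How many inputs are needed}

It remains to say when $(A_1)$ holds. Part b below relies on Whitney's embedding argument, which \cite{by} applies to the input space. Here it is applied to the space of sublevel sets, in coordinates which stay regular when endpoints collide.

\begin{prop}\label{inputs}
\

a. Let $K=k$ and $p_j\in C^{k-1}[0,1]$. If, for each $j\le k$, the Wronskian of $p_1,\dots,p_j$ does not vanish on $[0,1]$, then $(A_1)$ holds.

b. If $K\ge2k+1$, then $(A_1)$ holds on an open dense subset of the families of positive $C^\infty$ densities, for the $C^\infty$ topology.

c. If $K<k$ and the $p_j$ are continuous, there are two distinct maps in $\M_k$ with the same $K$ output distributions. If the $p_j$ are $C^\infty$, these maps can be taken $C^\infty$.
\end{prop}

By Lemma \ref{sets}c, Assumption $(A_1)$ identifies $g$ in $\M_k$. So $k$ is the exact number of inputs with continuous densities that identification requires.

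\medskip
\proof \emph{a.} The condition on the Wronskians says that, up to signs, $p_1,\dots,p_k$ is an extended complete Chebyshev system \cite[Theorem XI.1.1]{ks}. This means that, for $j\le k$, the continuous function
\[
D_j(y_1,\dots,y_j)=\det\big(p_l[y_1,\dots,y_i]\big)_{i,l\le j}
\]
has no zero on $[0,1]^j$. It therefore has constant sign, and $|D_j|\ge c$.

Let $\chi$ be as in (\ref{chi}) and put $\epsilon=\max_j|\int p_j\chi|$. By Lemma \ref{sets}a there is a polynomial $\Pi(y)=\prod_{i=1}^m(y-z_i)$, with $m<k$ and $z_i\in[0,1]$, such that $\chi\Pi$ has constant sign. Consider
\[
\phi(y)=D_{m+1}(z_1,\dots,z_m,y)\,\Pi(y).
\]
By Newton's interpolation formula, $\phi(y)$ is the determinant $D_{m+1}$ with its last row replaced by $(p_l(y))_l$. So $\phi$ is a combination of the $p_l$ with bounded coefficients, and
\begin{equation}\label{cert}
\int|\chi\Pi|\le C\Big|\int\chi\phi\Big|\le C\epsilon .
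\end{equation}
Now let $l<k$. Since $|D_m|\ge c$, some combination $\psi$ of $p_1,\dots,p_m$ with bounded coefficients interpolates $y^l$ at $z_1,\dots,z_m$ (take $\psi=0$ if $m=0$). Then $|y^l-\psi(y)|\le C|\Pi(y)|$. Hence $|\int y^l\chi|\le|\int\psi\chi|+C\int|\chi\Pi|\le C\epsilon$.

\emph{b.} Put $(x_i,x_i')=(a_i,\tilde a_i)$ if $\sg_i=1$, and $(x_i,x_i')=(\tilde a_i,a_i)$ otherwise. Let $\pi(x)=(\sum_ix_i^l/l)_{1\le l\le k}$. Then
\[
\int p_j\chi=\sum_iF_j(x_i)-\sum_iF_j(x_i'),\qquad\delta(\chi)=|\pi(x)-\pi(x')|_\infty .
\]
Extend the $F_j$ smoothly to $\mathbb R$. By Glaeser's theorem \cite{gla}, a symmetric $C^\infty$ function on $\mathbb R^k$ is a $C^\infty$ function of the elementary symmetric polynomials, and hence of $\pi$. So $(\sum_iF_j(x_i))_{j\le K}=\varphi(\pi(x))$ for some smooth $\varphi:\mathbb R^k\to\mathbb R^K$.

Adding $\sum_{l=1}^kL_{jl}y^{l-1}$ to each $p_j$ adds the linear map $L$ to $\varphi$. For $v\in\mathbb R^k$, a unit vector $e$ and $z\in\mathbb R$, we have
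\[
(\varphi+L)(v+ze)-(\varphi+L)(v)=z\,\Gamma,\qquad \Gamma=Le+\int_0^1D\varphi(v+\theta ze)\,e\,d\theta .
\]
The map $(L,v,e,z)\mapsto\Gamma$ is a submersion, and $(v,e,z)$ ranges over a manifold of dimension $2k<K$. By Sard's theorem, $\Gamma$ has no zero for almost every $L$. For such an $L$, compactness gives
\[
|(\varphi+L)(v)-(\varphi+L)(v')|\ge c|v-v'|\qquad\text{for } v,v'\in\pi([0,1]^k).
\]
We may take $L$ as small as we wish. Normalizing the perturbed densities only multiplies the coordinates by positive constants. This proves density.

For openness, let $q$ be smooth. Interpolate a primitive of $q$ at the $2k$ points $x_i,x_i'$, in the sense of Hermite. The interpolant has degree less than $2k$ and coefficients bounded by $C\|q\|_{C^{2k}}$. Every power sum of $x$ is a polynomial in $\pi(x)$. Therefore $|\int q\chi|\le C\|q\|_{C^{2k}}\,\delta(\chi)$, and $(A_1)$ survives small perturbations of the $p_j$.

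\emph{c.} The map $\Phi(a)=(P_j(A(a)))_{j\le K}$ is $C^1$ on $\{0<a_1<\dots<a_k<1\}$. Its rank is constant near a point $a^0$ where the rank is maximal, and it is less than $k$. By the rank theorem there is a $C^1$ chart $\Psi$ near $a^0$ in which $\Phi$ does not depend on the last coordinate. For $|u|\le u_0$ put
\[
a^\theta(u)=\Psi^{-1}\big(\Psi(a^0+u\sg)+(0,\dots,0,\theta)\big),\qquad \sg=(\sg_1,\dots,\sg_k).
\]
For small $u_0$ and $\theta$, the coordinates $a_i^\theta$ have disjoint ranges and satisfy $\sg_i\,da_i^\theta/du>0$. Let $V_\theta\in\M_k$ satisfy $V_\theta(a_i^\theta(u))=u$ and be locally constant elsewhere. Then $\{V_\theta\le u\}=A(a^\theta(u))$ for $-u_0\le u<u_0$. So the output distributions do not depend on $\theta$, although the set $\{V_\theta\le0\}$ does.

If the $p_j$ are $C^\infty$, so is $\Psi$. Composing $V_\theta$ with a function $\gamma$ as in the proof of Proposition \ref{main}, locally constant for $|u|\ge u_0/2$, then gives $C^\infty$ maps. \cqfd

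\subsection{Examples}

Let $p_j(y)$ be proportional to $e^{\theta_jy}p_0(y)$, where $p_0$ is smooth and positive and $\theta_1<\dots<\theta_k$. Each Wronskian is a positive function times a Vandermonde determinant, so $(A_1)$ and $(A_3)$ hold. This covers truncated normal inputs with a common variance and distinct means, and truncated exponential inputs with distinct rates. Table \ref{tab} lists the resulting minimax rates. Its last line corresponds to turning points which are kept apart.

\begin{table}[ht]
\caption{Minimax rates in the uniform norm under $(A_1)$--$(A_3)$.}\label{tab}
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Class & Inputs needed & Rate for $s=1$ & Rate $n^{-1/2}$ for\\
\hline
$\M_1$ (monotone) & $1$ & $n^{-1/2}$ & $s\ge1$\\
$\M_2$ (U-shaped) & $2$ & $n^{-1/3}$ & $s>3/2$\\
$\M_3$ (N-shaped) & $3$ & $n^{-1/6}$ & $s\ge3$\\
$\M_4$ (W-shaped) & $4$ & $n^{-1/7}$ & $s>7/2$\\
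$\M_{k,2}$, $k\ge3$ & at most $k$ & $n^{-1/4}$ & $s\ge2$\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{rem}\label{direction}\rm
One more input removes the convention on the last piece. A continuous map with at most $k$ monotone pieces, in either direction, belongs to $\M_{k+1,k}$. With $k+1$ inputs as above, such maps are therefore estimated and tested at the rate $n^{-\min(1/2,\,s/(2k))}$ over a H\"older ball of order $s$.

These $k+1$ inputs also determine $g\in\M_k$, almost everywhere, among \emph{all} measurable maps $f$. Indeed, if $\{g\le t\}$ is described by $a$, then $\chi=\one_{\{g\le t\}}-\one_{\{f\le t\}}$ satisfies $\chi\Pi\le0$ for $\Pi(y)=\prod_{i=1}^k(y-a_i)$. When the output distributions agree, (\ref{cert}) gives $\chi=0$ almost everywhere, for every $t$.
\end{rem}

\begin{rem}\rm
The estimators and the test are defined by optimization over sets of functions which are not convex. We have studied their statistical accuracy only, and we do not give an efficient algorithm.
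\end{rem}

\end{document}
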